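\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\negl}{\mathrm{negl}}

\begin{document}
\title{Generalized Pig games are Turing universal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that exactly optimal play in the generalized Pig game can simulate any Turing machine. From the machine we construct one die, with finitely many faces and rational probabilities, such that the run of the machine can be read from the decisions of a player whose opponent needs one point. Consequently, for every $\epsilon>0$ there is a \emph{fixed} die for which finding an optimal action at a state written in binary is EXPTIME-complete, and cannot be done in $O(N^{1/2-\epsilon})$ steps of a deterministic multitape Turing machine, where $N$ is the target. Given a die and an arithmetic progression of states, it is undecidable whether holding is optimal at all of them. The same results hold for the solitaire game in which the expected number of turns is minimized, with dice arbitrarily close to a fair coin.
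\end{abstract}

\section{Introduction}\label{section:intro}

In the game of Pig two players race to 100 points. A turn is a sequence of rolls of a die, whose outcomes are added to a provisional score. The player may \emph{hold} after any successful roll, and the provisional score then becomes permanent. A roll of one cancels the provisional score and ends the turn. Piglet is the same game played with a coin: heads gives a point and tails ends the turn.

The \emph{generalized Pig game} of Crocce and Mordecki \cite{CM} contains both. Its die has faces $0,\dots,d$ with probabilities $p_0,\dots,p_d$, the losing face is $0$, and the target is any integer $N$. The die is the same for both players and for all rolls, and the only decision is whether to roll or to hold.

Roters \cite{Roters} found the rule that maximizes the expected score of one turn of Pig, and Haigh and Roters \cite{HR} minimized the expected number of turns needed to reach a target. Neller and Presser \cite{NP} computed the optimal strategy of the two-player game by value iteration. It is a remarkably irregular function of the scores. Crocce and Mordecki \cite{CM} solved the generalized game exactly, by a backward induction that takes $O(N^3\log N)$ arithmetic operations.

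The motivation in \cite{CM} was to solve a class of simple stochastic games \cite{Condon} in time polynomial in the number of states. A polynomial algorithm for all such games has since been announced (see Fearnley \cite{Fearnley}). But a state of Pig is described by $O(\log N)$ digits, and the optimal action depends on the points still needed, not on $N$. Each die thus defines a single infinite table of optimal actions. To solve the game for all targets one would like a rule for this table: a formula, a periodic pattern, or at least an algorithm that finds one entry quickly, without computing the preceding ones.

Obstacles of this kind are known in more flexible models. Balaji et al.\ \cite{Balaji} proved that finite-horizon Markov decision processes are EXPTIME-complete when the process is part of the input and the horizon is written in binary. Piribauer and Baier \cite{PB} showed that several problems on one-counter decision processes are at least as hard as the Positivity problem for linear recurrences. Guilmant et al.\ \cite{GLMOW} constructed a solvency game with no ultimately periodic optimal strategy. In these constructions one designs a transition graph, or at least a separate distribution for each action. In Pig there is only one distribution to choose.

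In this paper we show that one distribution suffices. For every Turing machine there is a die whose table contains the run of the machine, with a quadratic slowdown (Theorem \ref{theorem:1}). It follows that for a suitable fixed die no algorithm finds the optimal action in time polynomial in $\log N$, and that a positive power of $N$ is unavoidable, without any complexity assumption (Theorem \ref{theorem:2}). It also follows that no algorithm can check whether holding is optimal along a given arithmetic progression of states (Theorem \ref{theorem:3}). These are results about exact optimality and specially constructed dice. They say nothing about the ordinary six-sided die.

We borrow three ideas. The coding of stacks by real numbers and piecewise affine maps is due to Moore \cite{Moore}, Koiran et al.\ \cite{KCG}, and Siegelmann and Sontag \cite{SS}. Iterating a map by steering groups of variables in turn towards their next values goes back to Branicky \cite{Branicky}. Interleaving several sequences in one recurrence with long memory is familiar from neuronal recurrence equations (see \cite{CTT}). The difficulty here is that the recurrence of Pig has a single, mild nonlinearity and coefficients of only one sign. The networks that we can place in it are weakly coupled and have infinite memory, and they have to compute with unbounded precision.

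Section \ref{section:model} gives the Bellman equations. Section \ref{section:main} contains the theorems and their proofs. Section \ref{section:examples} treats a small die and the solitaire game, and Section \ref{section:conclusion} concludes.

\section{The mathematical model}\label{section:model}

\subsection{States and actions}

We use the model of \cite{CM}, with $0<p_0<1$. At the state $(a,b,\tau)$ the player to move needs $a$ points, the opponent needs $b$, and the provisional score is $\tau$. This state belongs to every game with $N\geq\max\{a,b\}$. There is a choice between rolling and holding when $0<\tau<a$. A die is \emph{rational} if all the $p_i$ are rational. We write $y^+=\max\{y,0\}$.

\subsection{Game value and Bellman equations}

Let $v(a,b,\tau)$ be the probability that the player to move wins under optimal play, and let $v(a,b)=v(a,b,0)$. Put
$$
v_{roll}(a,b,\tau)=p_0(1-v(b,a))+\sum_{i=1}^d p_i\,v(a,b,\tau+i).
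$$
Then $v(a,b)=v_{roll}(a,b,0)$, $v(a,b,\tau)=1$ for $\tau\geq a$, and
$$
v(a,b,\tau)=\max\{1-v(b,a-\tau),\,v_{roll}(a,b,\tau)\}\qquad(0<\tau<a);
$$
see \cite{CM} and \cite[Chapter 4]{FV}. An action is \emph{optimal} if it attains this maximum, the first term corresponding to holding.

\subsection{The sub-games with $b=1$}

An opponent who needs one point has no decisions, and $1-v(1,a)=p_0v(a,1)$. Denote this number by $W(a)$, set $W(a)=1$ for $a\leq0$, and write $V(a,\tau)=v(a,1,\tau)$ and $\phi=(1-p_0^2)/p_0$. For $a\geq 1$ the equations become
\begin{align}
V(a,\tau)&=\begin{cases}\max\big\{W(a-\tau),\ p_0W(a)+\sum_{i\geq1}p_iV(a,\tau+i)\big\},&0<\tau<a,\\ W(a-\tau),&\tau\geq a,\end{cases}\label{eq:V}\\
\phi W(a)&=\sum_{i\geq1}p_iV(a,i).\label{eq:W}
\end{align}
They have a unique solution: given the earlier values, $v_{roll}(a,1,0)$ is a $1$-Lipschitz function of $W(a)$, so $W(a)=p_0v_{roll}(a,1,0)$ is the fixed point of a contraction.

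The gain from rolling exactly once more is
$$
\Delta(a,\tau)=p_0W(a)+\sum_{i\geq1}p_iW(a-\tau-i)-W(a-\tau)\qquad(0<\tau<a).
$$
Suppose that a sequence $W$, equal to $1$ for $a\leq0$, satisfies
\begin{equation}\label{eq:verify}
\Delta(a,\tau)<0\quad(2\leq\tau<a),\qquad
\phi W(a)=\sum_{i\geq1}p_iW(a-i)+p_1\Delta(a,1)^+,
\end{equation}
the last term being omitted for $a=1$. By backward induction on $\tau$ it solves \eqref{eq:V}--\eqref{eq:W}. It is then the true sequence, and $\Delta(a,1)$ is the advantage of rolling over holding at $(a,1,1)$.

\section{Main results}\label{section:main}

By a \emph{machine} we mean a deterministic multitape Turing machine, started on blank tapes, some of whose control states are \emph{marked}. A machine that halts repeats its last configuration forever. Step $i\geq1$ is marked if the control state of the $i$-th configuration is marked.

\begin{theorem}\label{theorem:1}
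From a machine $\M$ one can compute a rational die, integers $r$ and $m\geq1$, and a real algebraic number $\gamma>0$, such that the numbers
$$
a_i=r+m\lfloor\gamma i^2\rfloor\qquad(i\geq1)
$$
are at least $2$ and have the following properties.
\begin{enumerate}
\item[\rm(a)] The only optimal action at $(a_i,1,1)$ is to roll if step $i$ is marked, and to hold otherwise.
\item[\rm(b)] If no step from $i$ on is marked, the only optimal action at $(a_i+mn,1,1)$ is to hold, for every $n\geq0$.
\end{enumerate}
The die can be taken arbitrarily close, in total variation, to the coin with $p_0=1/\sqrt2$ and $p_1=1-p_0$.
\end{theorem}

\begin{theorem}\label{theorem:2}
For every $\epsilon>0$ there is a fixed rational die with the following properties.
\begin{enumerate}
\item[\rm(a)] Deciding whether rolling is optimal at a state $(a,b,\tau)$ written in binary is EXPTIME-complete, even when $b=\tau=1$.
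\item[\rm(b)] No deterministic multitape Turing machine finds an optimal action at $(N,1,1)$, for all $N$, in $O(N^{1/2-\epsilon})$ steps.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{theorem:3}
No algorithm decides, given a rational die and integers $a\geq2$ and $m\geq1$, whether holding is optimal at all the states $(a+mn,1,1)$, $n\geq0$.
\end{theorem}

The proof of Theorem \ref{theorem:1} rests on three facts.
\begin{itemize}
\item If rolling and holding at $\tau=1$ are tied to first order as $a\to\infty$, the tie is broken by a scalar piecewise linear recurrence, whose coefficients can be any positive numbers (Proposition \ref{prop:die}).
\item A network of slow and slightly inexact cells can simulate a machine, if the time given to each step grows linearly (Proposition \ref{prop:network}).
\item Such a network can be placed in the scalar recurrence, with one residue class for each cell (Proposition \ref{prop:embedding}).
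\end{itemize}
All constants in the proofs come from explicit inequalities, and can be computed from the data on which they depend.

\subsection{From a recurrence to a die}

Let $T(z)=\sum_{i=0}^{d-1}t_iz^i$ have positive coefficients, with $t_0=1$, and put $t_d=0$. Given $\xi,\kappa\in(0,1)$, define $Y$ by
\begin{equation}\label{eq:Y}
Y(a)=\xi^{-a}\quad(a\leq0),\qquad Y(a)-\kappa Y(a)^+=-\sum_{i\geq1}t_iY(a-i)\quad(a\geq1).
\end{equation}
This determines $Y$, since $y\mapsto y-\kappa y^+$ is a bijection. It also preserves signs.

\begin{proposition}\label{prop:die}
Let $p_0\in[0.7,0.72]$ satisfy $T(\xi)=p_0^2/(1-p_0^2)$. Put
$$
\rho=\frac{p_0}{1-\phi},\qquad\varepsilon=\rho\xi,\qquad\pi_i=t_{i-1}\varepsilon^{i-1}-t_i\varepsilon^i,\qquad\kappa=(1-\phi)\pi_1.
$$
Assume that $\pi_1,\dots,\pi_d>0$, that $\varepsilon\max\{1,T(1)-1\}\leq1/10$, and that $Y(a)<0$ for all odd $a\geq1$. Then $p_0$ and $p_i=\phi\pi_i\rho^{-i}$ $(1\leq i\leq d)$ define a die, and for $a\geq2$ the advantage of rolling at $(a,1,1)$ has the sign of $Y(a)$.
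\end{proposition}

\begin{proof}
We have $\rho>2$, $\kappa<1/2$ and $1-1/\rho=(1-p_0)/p_0^2$. Hence
$$
\sum_{i\geq1}p_i=\phi\big(1-(1-1/\rho)T(\xi)\big)=1-p_0 .
$$
Put $y(a)=(1-1/\rho)\varepsilon^aY(a)$, $E(a)=\sum_{a'\leq a}y(a')$ and $W(a)=\rho^{-a}E(a)$. Then $W(a)=1$ for $a\leq0$, and we verify \eqref{eq:verify}. By induction $\varepsilon^a|Y(a)|\leq5^{-a}$ for $a\geq1$, so $|E(a)-1|\leq1/4$ for $a\geq0$. Since $\sum_{j>i}\pi_j=t_i\varepsilon^i$, summation by parts gives
\begin{equation}\label{eq:E}
E(a)-\sum_{i\geq1}\pi_iE(a-i)=\sum_{i\geq0}t_i\varepsilon^iy(a-i)=\kappa y(a)^+\qquad(a\geq1).
\end{equation}
Therefore
$$
\rho^{a-\tau}\Delta(a,\tau)=(1-\phi)\big(\rho^{1-\tau}E(a)-E(a-\tau)\big)-\phi\kappa\,y(a-\tau)^+ .
$$
For $\tau\geq2$ this is negative, because $5/8<3/4$. For $\tau=1$ it equals $(1-\phi)y(a)-\phi\kappa y(a-1)^+$. If $a$ is even the last term vanishes. If $a$ is odd, the whole expression and $y(a)$ are both negative. So $\Delta(a,1)$ has the sign of $Y(a)$, and $\rho^{a-1}\Delta(a,1)^+=(1-\phi)y(a)^+$. The equation in \eqref{eq:verify}, multiplied by $\rho^a/\phi$, is now \eqref{eq:E}. This includes $a=1$, as $y(1)<0$.
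\end{proof}

\subsection{Computing with slow cells}

Fix an integer $h\geq1$ and $0<\mu_0\leq1/2$, and put $\theta=(1-\mu_0)^{1/h}$. A \emph{response} consists of real numbers $0\leq\alpha_\ell\leq\beta_\ell$ $(1\leq\ell\leq h)$ and $\mu\geq\mu_0$ such that
$$
\mu+\sum_\ell\beta_\ell=1,\qquad\bar\beta:=1+\sum_\ell(\ell-1)\beta_\ell\leq3/2 .
$$
Note that $\sum_\ell\beta_\ell\theta^{-\ell}\leq1$. For a sequence $x$ write $Ax(n)=\sum_\ell\alpha_\ell x(n-\ell)$ and $Bx(n)=\sum_\ell\beta_\ell x(n-\ell)$.

A \emph{network} is a finite set of cells with real weights $w(u,u')$, where $w(u,u)=0$. The \emph{input} of the cell $u$ is $I_u(n)=\sum_{u'}w(u,u')x_{u'}(n)$. One cell, the \emph{starter} $S$, has input zero. A \emph{$\delta$-run} is a family of sequences $x_u$ that vanish for $n\leq0$, except that $x_S(0)=1$, and satisfy
\begin{equation}\label{eq:cell}
x_u(n)=\max\{Ax_u(n),\,Bx_u(n)+\mu I_u(n-1)\}+\mathrm{err}_u(n)\qquad(n\geq1),
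\end{equation}
with $|\mathrm{err}_u(n)|\leq\delta\theta^n$. The maximum equals $Ax_u(n)+D_u(n)^+$, where
$$
D_u(n)=(B-A)x_u(n)+\mu I_u(n-1)
$$
is the \emph{drive}. A cell with constant input $y$ converges slowly to $y^+$.

\begin{proposition}\label{prop:network}
From $\M$ one can construct integers $\varkappa\geq12$ and $\bar w\geq1$, and a network with an output cell $o$, whose weights are rational polynomials in a parameter $\eta\in(0,1)$, of absolute value at most $\bar w$, with the following property. Given $h$ and $\mu_0$, one can compute rationals $\eta,c_0>0$ such that, for every response and every $\delta\leq\eta^3$, every $\delta$-run satisfies the statements below, where
$$
\Gamma=\frac{\bar\beta}{\mu\eta^3},\qquad\hat n_i=\lfloor\Gamma\varkappa^2i^2\rfloor-\lfloor\Gamma(\varkappa-1)^2\rfloor.
$$
\begin{enumerate}
\item[\rm(a)] $D_o(\hat n_i)\geq\mu/10$ if step $i$ is marked, and $D_o(\hat n_i)\leq-\mu/10$ otherwise.
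\item[\rm(b)] If no step from $i$ on is marked, $D_o(n)\leq-\mu/10$ for all $n\geq\hat n_i$.
\item[\rm(c)] $\sum_ux_u(n)\geq c_0$ for all $n\geq0$.
\end{enumerate}
\end{proposition}

It will be essential that $\bar w$ and the number of cells do not depend on $h$ and $\mu_0$.

\begin{proof}
In this proof the positive constants $C,c$, and those implied by $O(\cdot)$, depend only on $\M,h,\mu_0$. The parameter $\eta$ is small in terms of them, and $\|\cdot\|$ is the maximum norm.

\medskip\noindent\emph{Step 1: the machine as a map.}
Replace each tape by two stacks. We obtain a machine with binary stacks, initially empty, that at each step reads the top of each stack (or finds it empty), changes state, and pushes, pops or keeps each stack. Adding idle steps, let it spend exactly $\varkappa$ steps on each step of $\M$, where $\varkappa\geq12$ is a multiple of $3$. Its states inherit the mark of the step being simulated. Number them from $1$, so that the marked ones are those larger than some integer $q_*$. Number its configurations from $j_0=\varkappa-1$, so that configuration $\varkappa i-1$ represents the $i$-th configuration of $\M$.

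Code the empty stack by $1$. Pushing $0$ or $1$ changes a code $y$ into $3+y/8$ or $5+y/8$. According to the top of the stack, the code lies in $[7/8,9/8]$, $[3,4]$ or $[5,6]$, at distance at least $1/8$ from the endpoints. Configuration $j$ is coded by
$$
Z_j^0=(j,\ j^2,\ \text{state},\ \text{stack codes}).
$$
All coordinates are at least $1$. For $j=j_0-2$ and $j=j_0-1$ define $Z_j^0$ in the same way, with the initial state and empty stacks.

We define a map $f$ with $f(Z_j^0)=Z_{j+1}^0$ for $j\geq j_0$. Its first two coordinates are $z_1+1$ and $z_2+2z_1+1$. For the others, consider the finitely many disjoint boxes formed by an interval $[q-1/8,q+1/8]$ around a state and one of the three intervals for each stack. On a box $\mathcal B$, a given coordinate of the next configuration is a nonnegative affine function $f_{\mathcal B}$, which is constant for the state. Take
$$
\sum_{\mathcal B}\big(f_{\mathcal B}(z)-C\operatorname{dist}_1(z,\mathcal B)\big)^+ ,
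$$
with $C$ so large that only the term of $\mathcal B$ survives on $\mathcal B$. This $C$ depends only on $\M$. The $\ell_1$-distance to a box is a sum of positive parts of affine functions. Thus, on positive vectors, $f$ is computed by an acyclic circuit whose gates take positive parts of rational affine functions.

Suppose that
\begin{equation}\label{eq:pseudo}
\|Z_{j_0}-Z_{j_0}^0\|\leq\eta,\qquad\|Z_{l+1}-f(Z_l)\|\leq\eta^l\quad(j_0\leq l<j).
\end{equation}
Then $Z_j$ is within $5\eta j$ of $Z^0_j$ in the second coordinate, and within $2\eta$ in the others. Indeed, as long as the correct boxes are used, the error of a stack multiplied by $8^{\text{height}}$ increases by at most $(8\eta)^l$ at step $l$, and the error of the state is at most $\eta^l$. So the correct boxes continue to be used. The bounds for the first two coordinates follow by summation.

\medskip\noindent\emph{Step 2: the network.}
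We use the same letter for a cell and its sequence. A \emph{register} with initial value $R_0\geq1$ is a pair of cells. The input of each one is the other one, plus $R_0S$, plus a common \emph{forcing}. The value $R$ of the register is the mean of its two cells. The registers are:
\begin{itemize}
\item The \emph{unit} $U$, with initial value $1$ and no forcing. Additive constants in all inputs are realized as multiples of $U$.
\item The \emph{clock} $\Theta$, with initial value $j_0^2$ and forcing $\eta^3U$.
\item Three \emph{banks}, indexed modulo $3$, each with one register for each coordinate of $Z^0_j$. For $j_0-2\leq j\leq j_0$, bank $j$ has initial value $Z_j^0$.
\end{itemize}
Put $\mathrm{lo}(z)=z_2+(5z_1+3)/2$ and $\mathrm{hi}(z)=z_2+3z_1/2$, so that
\begin{equation}\label{eq:window}
\mathrm{lo}(Z_{j-1}^0)=j^2+j/2,\qquad\mathrm{hi}(Z_j^0)=j^2+3j/2 .
\end{equation}
Bank $j+1$ has two cells $O_1,O_2$, with inputs $\mathrm{lo}(\text{bank }j-1)-\Theta$ and $\Theta-\mathrm{hi}(\text{bank }j)$. For each register $R$ of this bank, we add a copy of the circuit that computes the corresponding coordinate of $f(\text{bank }j)$, with one cell for each gate, and call its last cell $G$. We also add four cells $H_1,H_2,P_1,P_2$ with
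$$
I_{H_1}=U-G+R,\qquad I_{H_2}=U+G-R,\qquad I_{P_l}=U-H_l-O_1-O_2 .
$$
The forcing of $R$ is $\eta^2(P_1-P_2)$, and we call $P_1,P_2$ its \emph{correctors}. Finally, the input of $o$ is the state register of bank $j_0$ minus $(q_*+1/2)U$.

The cells other than the starter and the register cells form an acyclic circuit fed by the registers. Their \emph{ideal values} at time $n$ are obtained by evaluating this circuit exactly on the registers at time $n$, with $U$ replaced by $1$. In terms of the ideal values of $G$ and $O=O_1+O_2$, the ideal value of $P_1-P_2$ is
$$
\Phi=(\min\{1,G-R\}-O)^+-(\min\{1,R-G\}-O)^+ .
$$
So bank $j+1$ should be pulled towards $f(\text{bank }j)$ while the clock is between the two numbers in \eqref{eq:window}. We say that a bank is \emph{locked} when the ideal value of its $O_1+O_2$ is at least $2$.

Until Step 6 we study the modified run in which the error terms are unchanged, but the register cells always use the second entry of the maximum in \eqref{eq:cell}.

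\medskip\noindent\emph{Step 3: estimates.}
We write $K$ for a sequence of the form $K(n)=C(n+1)^C\theta^n$, $n\geq0$, which may change from line to line, and $(K*x)(n)=\sum_{i\geq0}K(i)x(n-i)$. Convolutions and tail sums of such sequences are bounded by sequences of the same form. The coefficients of $1/(1-\sum\beta_\ell\zeta^\ell)$ lie between $0$ and $\theta^n$ and have sum $1/\mu$. The starter differs from this sequence by at most $\delta K(n)$.

Let $u\neq S$ obey \eqref{eq:cell}. The constant $y^+$ solves \eqref{eq:cell} with constant input $y$ and no error. Hence, for all integers $n$,
$$
|x_u(n)-y^+|\leq B|x_u-y^+|(n)+\mu|I_u(n-1)-y|+|\mathrm{err}_u(n)|.
$$
Also $Ax_u(n)\leq x_u(n)-\mathrm{err}_u(n)\leq Bx_u^+(n)+\mu I_u(n-1)^+$. Iterating,
\begin{gather}
|x_u(n)-y^+|\leq(K*|I_u-y|)(n)+\delta K(n),\label{eq:E1}\\
-\delta K(n)\leq x_u(n)\leq(K*I_u^+)(n)+\delta K(n).\label{eq:E2}
\end{gather}
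Let $u$ belong to an acyclic circuit fed by a vector of sequences $z$, and let $\hat x_u(y)$ be its exact value on a constant vector $y$. Induction on the depth in \eqref{eq:E1} gives
\begin{equation}\label{eq:E3}
|x_u(n)-\hat x_u(y)|\leq(K*\|z-y\|)(n)+\delta K(n).
\end{equation}

Now let $R$ be a register, let $\nabla R(n)=R(n)-R(n-1)$, and let $J$ be $R_0S$ plus the forcing. With $\bar\beta_\ell=\sum_{i>\ell}\beta_i$, averaging the two equations gives
$$
\nabla R(n)+\sum_{\ell\geq1}\bar\beta_\ell\nabla R(n-\ell)=\mu J(n-1)+O(\delta\theta^n).
$$
As $\sum_{\ell\geq1}\bar\beta_\ell=\bar\beta-1\leq\theta^h$, there are numbers $g_i$ with $|g_i|\leq\theta^i$ and $\sum g_i=1/\bar\beta$ such that
\begin{equation}\label{eq:E4}
\nabla R(n+1)=\mu\sum_{i\geq0}g_iJ(n-i)+O(\delta K(n)).
\end{equation}

In particular $U(n)=U_\infty+O(K(n))$, where $U_\infty=1/\bar\beta+O(\delta)\in[1/2,2]$. Moreover $U(n)\geq c$ for $n\geq1$. Indeed, without errors $U(1)=\mu$, and afterwards $U(n)$ is at least $U(n-1)/2$ and at least the minimum of the $h$ preceding values; the errors contribute $O(\delta)$. The equations are positively homogeneous, so we divide the run by $U_\infty$, which at most doubles the errors. Now $U(n)=1+O(K(n))$, and
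$$
\Theta(n)=j_0^2U(n)+n/\Gamma+O(\eta^3),\qquad\nabla\Theta(n)=1/\Gamma+O(K(n)).
$$

By \eqref{eq:E2} the inputs of the correctors are bounded above, so the correctors are bounded. Hence $\nabla R(n)=O(\eta^2+K(n))$ for all registers. By \eqref{eq:E3}, each cell of the circuit and its input are within $O(\eta^2+K(n))$ of their ideal values. Put $k=\mu\eta^2/\bar\beta$, so that $k\Gamma=1/\eta$. Since $\Phi$ is a Lipschitz function of the registers, \eqref{eq:E4} and \eqref{eq:E2} give, for a register in a bank,
\begin{gather}
\nabla R(n+1)=k\Phi(n)+O(\eta^4+K(n)),\label{eq:coarse}\\
|\nabla(R-R_0U)(n+1)|\leq\eta^2\big(K*(I_{P_1}^++I_{P_2}^+)\big)(n)+\delta K(n).\label{eq:frozen}
\end{gather}
The ideal input of a corrector in a locked bank is at most $-1$. So there is a constant $n_*$ such that, for $n\geq n_*$, the correctors of a locked bank have negative input. We take $n_*$ so large that also $R_0|U(n)-1|\leq1/100$ for all registers and all $n\geq n_*$.

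\medskip\noindent\emph{Step 4: the start.}
Up to time $n_*$ we have $R=R_0U+O(\eta^2)$ for all registers. On the exact initial values, \eqref{eq:window} gives $O_1+O_2\geq5$ for each bank. By \eqref{eq:frozen} and induction on $n$, all banks are locked, and $R=R_0U+O(\eta^2)$, from time $n_*$ until time $n_{j_0}:=\lceil2j_0/\eta\rceil$.

\medskip\noindent\emph{Step 5: one cycle.}
For $j>j_0$ let $n_j=\lceil\Gamma(j^2-j_0^2)\rceil$. \emph{Cycle $j$} is the interval $[n_j,n_{j+1}]$. During it the clock increases from $j^2$ to $(j+1)^2$, up to $O(\eta^2)$. Let $Z_j$ be the content of bank $j$ at time $n_j$. We prove by induction that in cycle $j\geq j_0$:
\begin{enumerate}
\item[(i)] banks $j$ and $j-1$ move by at most $\eta^j$;
\item[(ii)] each register of bank $j+1$ stays within $O(\eta)$ of the segment between its value at $n_j$ and the corresponding coordinate $G_*$ of $f(Z_j)$, and ends within $\eta^j$ of $G_*$;
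\item[(iii)] all correctors have negative input during the last $(j+1)/\eta$ steps.
\end{enumerate}

By Step 4 and the previous cycles, \eqref{eq:pseudo} holds, and all correctors have had negative input for $j/\eta$ steps before $n_j$. At time $n_j$ the three banks are therefore within $O(\eta)$ of $Z^0_j,Z^0_{j-1},Z^0_{j-2}$, or within $O(\eta j)$ in the second coordinate. The values of $\mathrm{lo}(\text{bank }j-1)$ and $\mathrm{hi}(\text{bank }j)$ at that time are
$$
L=j^2+j/2+O(\eta j),\qquad L'=j^2+3j/2+O(\eta j).
$$

Call a quantity \emph{negligible}, written $\negl$, if it is $O(\exp(-cj/\eta))$. The cycle has $O(j/\eta^3)$ steps, $n_j\geq j/\eta$, and all sequences are $O(j^2/\eta^3)$ until the end of the cycle. Hence $K(n)$ is negligible in the cycle, and so is a sum of negligible terms over the cycle. If one of our sequences $x$ has been negligible for the last $j/\eta$ steps, then $(K*x)(n)$ is negligible. We use these rules a fixed number of times in each cycle, so the constants do not depend on $j$.

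As long as banks $j$ and $j-1$ have moved negligibly, both $\Theta-\mathrm{hi}(\text{bank }j-1)$ and $\mathrm{lo}(\text{bank }j)-\Theta$ are at least $(j+1)/2-O(\eta j)$, and these two banks are locked. As long as they have been locked, \eqref{eq:frozen} shows that their total movement, including the next step, is negligible. This proves (i).

Let $R$ belong to bank $j+1$, and put $e=G_*-R$. Throughout the cycle the inputs of $O_1$ and $O_2$ are $L-\Theta+\negl$ and $\Theta-L'+\negl$, and the ideal value of $G$ is $G_*+\negl$. By \eqref{eq:E3}, $G$ itself is $G_*+\negl$ once $\Theta\geq L$. We follow the clock.

\smallskip
\emph{Opening.} While $\Theta\leq L-3$ the bank is locked and moves negligibly. There are $O(\eta^{-3})$ steps with $L-3<\Theta\leq L$. Since $\Phi$ lies between $0$ and $e$ up to a negligible error, \eqref{eq:coarse} shows that these steps take $R$ at most $O(\eta)$ away from the segment in (ii).

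\smallskip
\emph{Approach.} While $L<\Theta\leq L'$, \eqref{eq:coarse} reads
$$
e(n+1)=e(n)-k\max\{-1,\min\{1,e(n)\}\}+O(\eta^4).
$$
So $R$ moves monotonically towards $G_*$ until $e=O(\eta^2)$, and then this bound persists. Initially $e=O(j)$. Hence $|e|\leq1/2$ after $O(j/\eta^2)$ steps, which is before the clock reaches $L+j/4$.

\smallskip
\emph{Convergence.} By \eqref{eq:E2}, $O_1$ and $O_2$ are negligible for $L+j/8\leq\Theta\leq L'$. Suppose $L+j/4\leq\Theta(n)\leq L'$. Apply \eqref{eq:E3} to the circuit $H_1,H_2,P_1,P_2$ fed by $(U,G,R,O_1,O_2)$, with $y=(1,G_*,R(n),0,0)$. On this vector the exact value of $P_1-P_2$ is $e(n)$. With \eqref{eq:E4} we get
$$
\nabla R(n+1)=ke(n)+O(\eta^2\Omega(n))+\negl,\qquad\Omega(n)=\sum_{i\geq0}\theta^{i/2}|\nabla R(n-i)|.
$$
Since $\Omega(n+1)=\sqrt\theta\,\Omega(n)+|\nabla R(n+1)|$, the quantity $\Lambda=|e|+\Omega/2$ satisfies
\begin{align*}
\Lambda(n+1)&\leq(1-k/2)|e(n)|+(\sqrt\theta+C\eta^2)\Omega(n)/2+\negl\\
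&\leq(1-k/2)\Lambda(n)+\negl.
\end{align*}
It is $O(1)$ when the clock passes $L+j/4$. As $k\Gamma=1/\eta$, it follows that $e$ is negligible for $L+j/2\leq\Theta\leq L'$.

\smallskip
\emph{Closing.} Let $e^*(n)$ be the maximum of $|e|$ from the time the clock passes $L+j/2$ until time $n$. For $\Theta\geq L+3j/4$, \eqref{eq:E1} with $y=1$ gives $H_l=1+O(e^*)+\negl$. Using the lower bound in \eqref{eq:E2} for $O_1$,
\begin{equation}\label{eq:closing}
I_{P_l}(n)\leq Ce^*(n)-O_2(n)+\negl .
\end{equation}
The same lower bound for $O_2$, with \eqref{eq:frozen}, gives $|\nabla R(n+1)|\leq C\eta^2e^*(n)+\negl$ once $\Theta\geq L+7j/8$. The clock goes from $L'$ to $L'+\eta$ in $O(\eta^{-2})$ steps, so $e^*$ is still negligible at that point, and so is $I_{P_l}^+$. From then on $O_2\geq\eta-O(\eta^2)$. By \eqref{eq:closing} the correctors have negative input as long as $e^*\leq\eta^2$, and by \eqref{eq:frozen} the further movement of $R$ is then negligible. This situation therefore lasts until the end of the cycle.

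This proves (ii). Since $(j+1)^2-L'-\eta\geq j/4$, it also proves (iii).

\medskip\noindent\emph{Step 6: conclusion.}
By Steps 4 and 5 all registers are at least $c$ for $n\geq1$. The difference $x$ between the two cells of a register satisfies $x(n)=Bx(n)-\mu x(n-1)+O(\delta\theta^n)$, so it is $O(\delta)$. The forcings are $O(\eta^2)$ and $S\geq-O(\delta)$. Hence the register cells and their inputs are always nonnegative, and so are their drives. The modified run thus satisfies \eqref{eq:cell}, and it is the given run. Statement (c) follows from $U\geq c$ and \eqref{eq:E2}.

Let $j=\varkappa i-1$, so that $j\equiv j_0\pmod3$ and $|\hat n_i-n_{j+1}|\leq2$. During cycles $j$ and $j+1$ the state register of bank $j_0$ is within $O(\eta)$ of the state of configuration $j$. If step $i$ is marked, then $I_o\geq1/4$ in these cycles, and \eqref{eq:E2} gives $D_o(\hat n_i)\geq\mu/5$. Otherwise $I_o\leq-1/4$, so $x_o$ is negligible near $\hat n_i$ and $D_o(\hat n_i)\leq-\mu/5$. Under the hypothesis of (b), statements (i) and (ii) give $I_o\leq-1/4$ at all times after $n_j$, and the same bound holds for all $n\geq\hat n_i$. Multiplying back by $U_\infty\geq1/2$ proves (a) and (b).
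\end{proof}

\subsection{From a network to a recurrence}

\begin{proposition}\label{prop:embedding}
From $\M$ one can compute an integer $m$, a rational $\xi_0>0$, and a polynomial $T_0$ of degree at least $m$, with positive rational coefficients and $T_0(0)=1$, with the following property. Let $0<\xi'\leq\xi\leq\xi_0$ and $\kappa\in[1/4,2/3]$ be rational, and let $Y$ solve \eqref{eq:Y} for $T(z)=T_0(z)(1+\xi'z^m)$. Then $Y(a)<0$ for all odd $a\geq1$. Moreover, one can compute an integer $r$ and a real algebraic $\gamma>0$ such that $a_i=r+m\lfloor\gamma i^2\rfloor\geq2$ and:
\begin{enumerate}
\item[\rm(a)] $Y(a_i)>0$ if step $i$ is marked, and $Y(a_i)<0$ otherwise.
\item[\rm(b)] If no step from $i$ on is marked, $Y(a_i+mn)<0$ for all $n\geq0$.
\end{enumerate}
\end{proposition}

\begin{proof}
The weights of the network, which have both signs, will be coefficients of a polynomial $\Psi$. We take for $T_0$ the product of the nontrivial rotations of $\Psi$. Dividing by $T$ then amounts to multiplying by $\Psi$ and dividing by a polynomial in $z^m$, and the last operation does not mix residue classes modulo $m$.

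\medskip\noindent\emph{Step 1: positions.}
Add four cells to the network of Proposition \ref{prop:network}: three \emph{guards} and an \emph{igniter}. They do not enter the input of any cell. The input of a guard is the sum of the original cells. The input of the igniter is $\sigma S$, with $\sigma$ chosen below. Number the cells $u=1,\dots,\bar u$, with the starter first and the igniter last, and put
$$
s_u=4-4^u,\qquad m=4^{\bar u+1}.
$$
The $s_u$ are even and lie in $(-m/4,0]$. By uniqueness of expansions in base $4$,
\begin{equation}\label{eq:sidon}
\text{$s_u+s_{u'}+s_{u''}$ modulo $m$ determines the multiset $\{u,u',u''\}$.}
\end{equation}
The integer $s_u+mn$ is \emph{round $n$} of the cell $u$, and the other integers are \emph{idle}. Let $\mathcal D$ be the set of residues of the differences $s_u-s_{u'}$. By \eqref{eq:sidon}, a nonzero element of $\mathcal D$ comes from only one pair.

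\medskip\noindent\emph{Step 2: polynomials.}
Let $F(\zeta)=(1+\zeta/M)^2=1+\sum_{\ell\geq1}f_\ell\zeta^\ell$, and
$$
\Psi(z)=\sum_\ell\psi_\ell z^\ell=(1-z)F(z^m)+\chi\sum_{u\neq u'}w(u,u')z^{m+s_u-s_{u'}}-\nu\sum_{\substack{0<\ell<m\\ \ell\notin\mathcal D}}z^\ell .
$$
The last sum will silence the idle times. Put $T_0(z)=\prod\Psi(\omega z)$, the product being over the $m$-th roots of unity $\omega\neq1$. It has rational coefficients when $\Psi$ does, and $\deg T=2m^2-1$. As $T\Psi$ is invariant under $z\mapsto\omega z$,
$$
T(z)\Psi(z)=1-\sum_{\ell=1}^hq_\ell z^{m\ell},\qquad h=2m+2 .
$$
Put $\hat\kappa=\kappa/(1-\kappa)\in[1/3,2]$ and $\tilde\beta_\ell=q_\ell+\hat\kappa(q_\ell+f_\ell)$.

For $\chi=\nu=\xi'=0$ we have
$$
T_0(z)=(1+z+\dots+z^{m-1})F(z^m)^{m-1},\qquad T\Psi=(1-z^m)(1+z^m/M)^{2m}.
$$
If $M>2m$, all coefficients of $T_0$ and $q_1,\dots,q_{h-1}$ are positive. As $M\to\infty$, $\tilde\beta_1\to1+\hat\kappa$ and the other $\tilde\beta_\ell$ tend to $0$. We can therefore fix a large integer $M$, and then a small rational $\nu\in(0,1)$, with this property. Whenever $\chi$, $\xi'$ and all $\chi|w(u,u')|$ are at most $\nu$, the coefficients of $T_0$ are positive, all $q_\ell$ are nonnegative, and
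$$
\tilde\beta_1\geq1,\qquad\hat\kappa\chi+\sum_\ell\tilde\beta_\ell\leq4,\qquad\sum_\ell(\ell-1)\tilde\beta_\ell\leq1/2 .
$$
(The last coefficient $q_h$ is $\xi'$ times a positive number.) Now set
$$
\sigma=3\bar w/\nu,\qquad\chi=\nu/(4\sigma^2),\qquad\mu_0=\chi/12,
$$
and take $\eta$ from Proposition \ref{prop:network}. This fixes $\Psi$ and $T_0$. From here on, constants may depend on all these choices, but not on $\xi,\xi',\kappa$.

Let $\lambda\in[1,4]$ be the positive root of $\hat\kappa\chi/\lambda+\sum\tilde\beta_\ell\lambda^{-\ell}=1$. Then
$$
\alpha_\ell=q_\ell\lambda^{-\ell},\qquad\beta_\ell=\tilde\beta_\ell\lambda^{-\ell},\qquad\mu=\hat\kappa\chi/\lambda
$$
is a response, and $\lambda\beta_1\geq1$.

\medskip\noindent\emph{Step 3: idle times.}
Given a $\delta$-run, put $\tilde X(s_u+mn)=\lambda^nx_u(n)$, put $\tilde X=0$ at idle times, and let $\Sigma(a)=\sum_\ell\psi_\ell\tilde X(a-\ell)$. We claim that, for idle $a\geq1$,
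\begin{align}
&\text{if $\delta=0$, then $\Sigma(a)\leq0$, and $\Sigma(a)\leq-\nu$ when $a$ is odd;}\label{eq:idle0}\\
&\text{if $\delta$ is small and $a\geq3m$, then $\Sigma(a)\leq-c\lambda^{a/m}$.}\label{eq:idle1}
\end{align}

First let $\delta=0$, so that all cells are nonnegative. If $g$ is a guard and $u\neq S$, then $I_u\leq\sigma I_g$. Since \eqref{eq:cell} is monotone and homogeneous, $x_u\leq\sigma x_g$. Also $\lambda^nx_g(n)$ is nondecreasing, and $\lambda^nx_S(n)\geq1$ for $n\geq0$.

Call $u$ \emph{remote} if $a-s_u\notin\mathcal D$ modulo $m$. A remote cell contributes to $\Sigma(a)$ at most $-\nu$ times the value of $\tilde X$ at its last round before $a$. If all cells are remote, as happens for odd $a$, the starter gives $\Sigma(a)\leq-\nu$.

Otherwise $a=s_u+s_{u'}-s_{u''}+mn$, where $u''\notin\{u,u'\}$ because $a$ is idle. By \eqref{eq:sidon} all cells except $u$ and $u'$ are remote. These two contribute at most
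\begin{equation}\label{eq:cross}
\chi\lambda^{n-1}\big(w(u',u'')^+x_u(n-1)+w(u,u'')^+x_{u'}(n-1)\big).
\end{equation}
Some guard $g$ is remote. Its last round before $a$ is $n-1$ or $n$, so it contributes at most $-\nu\lambda^{n-1}x_g(n-1)$. Since $\chi\sigma^2=\nu/4$, half of this cancels the terms of \eqref{eq:cross} that do not involve $x_S$.

At most one nonzero term involves $x_S$, because the starter has no input. Say that $u=S$ and $w(u',u'')>0$. As $u''\neq S$, the cell $u'$ is not the igniter, and $w(u',u'')\leq\bar w$. The igniter is then remote. It has the smallest position, so its last round before $a$ is round $n$. It contributes at most
$$
-\nu\lambda^n\mu\sigma\,x_S(n-1)\leq-\chi\bar w\lambda^{n-1}x_S(n-1),
$$
which cancels the remaining term. This proves \eqref{eq:idle0}.

For $\delta>0$ all cells are at least $-O(\delta)$, and $(x_u-\sigma x_g)^+\leq B(x_u-\sigma x_g)^++O(\delta)$ gives $x_u\leq\sigma x_g+O(\delta)$. So the bounds on the contributions hold up to $O(\delta\lambda^{a/m})$. In both cases at least half of the contribution of a guard was not used. By Proposition \ref{prop:network}(c), $x_g(n)\geq\mu c_0-O(\delta)$ for $n\geq1$. This proves \eqref{eq:idle1}.

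\medskip\noindent\emph{Step 4: the recurrence produces a run.}
Define $X$ by $X(a)=0$ for $a<0$ and $Y(a)=\sum_\ell\psi_\ell X(a-\ell)$ for $a\geq0$. Then $X(0)=1$. Multiplying the generating functions by $T$ and using \eqref{eq:Y},
\begin{equation}\label{eq:X}
X(a)=\sum_\ell q_\ell X(a-m\ell)+\kappa Y(a)^++\iota(a)\qquad(a\geq1),
\end{equation}
where $\iota(a)=-\sum_{i>a}t_i\xi^{i-a}$ is $O(\xi)$ and vanishes for $a\geq2m^2$.

Put $x_u(n)=\lambda^{-n}X(s_u+mn)$. Let $a=s_u+mn$ with $n\geq1$. In $\sum_\ell\psi_\ell X(a-\ell)$, the rounds of $u$ appear with the coefficients of $F$, and any other cell $u'$ appears only through its round $n-1$, with coefficient $\chi w(u,u')$. Substituting \eqref{eq:X} for $X(a)$ gives
\begin{equation}\label{eq:drive}
Y(a)-\kappa Y(a)^+=\frac{\lambda^n}{\hat\kappa}D_u(n)+\iota(a)+\sum_{\ell:\ a-\ell\text{ idle}}\psi_\ell X(a-\ell).
\end{equation}
Since $\kappa y^+=\hat\kappa(y-\kappa y^+)^+$, equations \eqref{eq:X} and \eqref{eq:drive} give \eqref{eq:cell}, with
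\begin{equation}\label{eq:err}
|\mathrm{err}_u(n)|\leq C\lambda^{-n}\Big(|\iota(a)|+\sum_{\ell:\ a-\ell\text{ idle}}|\psi_\ell X(a-\ell)|\Big).
\end{equation}

Consider first the sequences $Y^0,X^0$ obtained when the initial values at negative $a$ are replaced by $0$, so that $\iota=0$. By induction on $a$, $X^0$ is the sequence $\tilde X$ of the $0$-run. At a round of a cell this follows from \eqref{eq:err}. At an idle time, $Y^0(a)-\kappa Y^0(a)^+=\Sigma(a)\leq0$ by \eqref{eq:idle0}, so $Y^0(a)=\Sigma(a)$ and $X^0(a)=0$. On the bounded range $0\leq a\leq2m^2$ we have $Y=Y^0+O(\xi)$ and $X=X^0+O(\xi)$. In this range, for small $\xi$, $Y$ is therefore negative at odd times, and $X=O(\xi)$ at idle times.

We now show by induction that $Y(a)<0$ at every idle $a>2m^2$. At the earlier idle times $a'>2m^2$, equation \eqref{eq:X} reads $X(a')=\sum q_\ell X(a'-m\ell)$. Since $\sum q_\ell(\lambda\theta)^{-\ell}\leq1$,
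$$
|X(a')|\leq C\xi(\lambda\theta)^{a'/m}\qquad\text{for all idle }a'<a,
$$
with $C$ independent of $a$. By \eqref{eq:err}, the rounds before $a$ are the beginning of a $\delta$-run with $\delta=O(\xi)$, which we continue with zero errors. Then \eqref{eq:X} and \eqref{eq:idle1} give, for small $\xi$,
$$
Y(a)-\kappa Y(a)^+=\Sigma(a)+O(\xi\lambda^{a/m})<0 .
$$
This completes the induction. In particular $Y$ is negative at all odd $a\geq1$.

Thus $(x_u)$ is a $\delta$-run with $\delta=O(\xi)\leq\eta^3$, and Proposition \ref{prop:network} applies. For small $\xi$, \eqref{eq:drive} shows that $Y(s_o+mn)$ has the sign of $D_o(n)$ whenever $|D_o(n)|\geq\mu/10$. We take $\gamma=\Gamma\varkappa^2$ and $r=s_o-m\lfloor\Gamma(\varkappa-1)^2\rfloor$, so that $a_i=s_o+m\hat n_i\geq2$. The number $\Gamma$ is algebraic because $\lambda$ is.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{theorem:1}]
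Take $m,T_0,\xi_0$ from Proposition \ref{prop:embedding}. For a small rational $\xi\leq\xi_0$, choose a rational $p_0\in(0,1)$ with
$$
T_0(\xi)<\frac{p_0^2}{1-p_0^2}<T_0(\xi)(1+\xi^{m+1}).
$$
The equation $T(\xi)=p_0^2/(1-p_0^2)$ is linear in $\xi'$, and it has a rational solution in $(0,\xi)$. As $\xi\to0$ we have $p_0\to1/\sqrt2$, $\rho\to1+\sqrt2$ and $\varepsilon\to0$, while $\kappa$ and $p_1$ tend to $1-1/\sqrt2$. The ratios $t_i/t_{i-1}$ are bounded uniformly in $\xi'$, because $T_0$ has positive coefficients and degree at least $m$. So the $\pi_i$ are positive for small $\xi$. We can therefore find $\xi$ for which Propositions \ref{prop:embedding} and \ref{prop:die} both apply, and together they give the statement.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:2}]
Assume $\epsilon<1/2$, and fix an integer $l\geq1/\epsilon$. By the time hierarchy theorem \cite{HS}, there is a set of positive integers $x$, written in binary, that is decidable in $O(x^l)$ steps but not in $O(x^{l-1})$ steps. Place a copy of it on the even integers. On the odd integers place an EXPTIME-complete set, padded so that it is decidable in $O(x)$ steps. Call the union $\mathcal L$.

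Let $\M$ work in stages $x=1,2,\dots$ In stage $x$ it decides whether $x\in\mathcal L$, erases its work, prepares $x+1$, and waits for a timer that has been running on separate tapes. The timer consists of $l$ nested loops over unary words of length $Cx$, with $C$ so large that it always finishes last. Its duration is a polynomial in $x$ of degree $l$. The last step of the stage is marked if and only if $x\in\mathcal L$. The index $i(x)$ of this step is a polynomial of degree $l+1$.

Take the die of Theorem \ref{theorem:1}. The only optimal action at $(a_{i(x)},1,1)$ is to roll if $x\in\mathcal L$, and to hold otherwise. As $\gamma$ is a fixed algebraic number, $a_{i(x)}$ can be computed in time polynomial in $\log x$. This proves hardness. Since $a_{i(x)}=O(x^{2l+2})$, a machine as in (b) would decide $\mathcal L$ in $O(x^{l-1})$ steps, which is impossible.

For membership in EXPTIME, run the algorithm of \cite{CM} with $N=\max\{a,b\}$. It makes polynomially many operations in $N$. By Cramer's rule the values of the game have length polynomial in $N$. So do the intermediate numbers, which describe the payoffs of fixed stopping rules and their crossing points.
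\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:3}]
Mark only the halting state of a given machine, and apply Theorem \ref{theorem:1}. Holding is optimal at all the states $(a_1+mn,1,1)$ if and only if the machine never halts.
\end{proof}

\begin{remark}
The advantage of the better action at $(a,1,1)$ is exponentially small in $a$ for our dice, so the theorems do not exclude simple strategies that are nearly optimal. Also, Theorem \ref{theorem:2}(b) counts steps of a Turing machine, whereas the bound of \cite{CM} counts arithmetic operations.
\end{remark}

\section{Examples}\label{section:examples}

\subsection{A die that computes parity}

The dice of Theorem \ref{theorem:1} have very many faces, but Proposition \ref{prop:die} can already be seen with three. Take $T(z)=1+z$, $\xi=1/24$ and $p_0=5/7$. Then $\rho=25/11$, $\varepsilon=25/264$ and
$$
(p_0,p_1,p_2)=\tfrac1{875}(625,\,239,\,11).
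$$
The recurrence is $Y(a)-\kappa Y(a)^+=-Y(a-1)$, so the signs of $Y$ alternate. For every $a\geq2$, the only optimal action at $(a,1,1)$ is to roll if $a$ is even, and to hold if $a$ is odd.

\subsection{The solitaire game}

In the problem of Haigh and Roters \cite{HR}, one player minimizes the expected number of turns needed to collect $a$ points. Its states are the pairs $(a,\tau)$.

\begin{theorem}
Theorems \ref{theorem:1}, \ref{theorem:2} and \ref{theorem:3} hold for the solitaire game, with $(a,1)$ in place of $(a,1,1)$, and with dice arbitrarily close to the fair coin.
\end{theorem}

\begin{proof}
Let $-W(a)$ be the minimal expected number of turns, with $W(a)=0$ for $a\leq0$. The Bellman equations are \eqref{eq:V} and
$$
W(a)=-1+p_0W(a)+\sum_{i\geq1}p_iV(a,i).
$$
The right-hand side has Lipschitz constant at most $1-(1-p_0)^a$ in $W(a)$, so the solution is unique.

Choose rationals $p_0$ and $\xi'$ as in the proof of Theorem \ref{theorem:1}, now with $T(\xi)=p_0/(1-p_0)$. Define $\pi_i$ with $\varepsilon=\xi$, and put $p_i=(1-p_0)\pi_i$ and $\kappa=p_0\pi_1$. As $\xi\to0$, the numbers $p_0$, $p_1$ and $\kappa$ tend to $1/2$, so Proposition \ref{prop:embedding} applies. Note that $\sum_iip_i=(1-p_0)T(\xi)=p_0$.

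Let $y(a)=\xi^aY(a)/p_0$, let $E$ have increments $y$ and $E(0)=0$, and take the candidate $W(a)=E(a)-a/p_0$. It vanishes for $a\leq0$. Equation \eqref{eq:E} still holds, and $p_0\sum_{a\geq1}|y(a)|\leq1/4$ for small $\xi$. We obtain
$$
\Delta(a,\tau)=p_0\big(E(a)-E(a-\tau)\big)-(1-p_0)\kappa\,y(a-\tau)^++1-\tau .
$$
This is negative for $\tau\geq2$. As in Proposition \ref{prop:die}, $\Delta(a,1)$ has the sign of $Y(a)$, and $\Delta(a,1)^+=p_0y(a)^+$. The equation for $W(a)$ then reduces to \eqref{eq:E}, so the candidate is the solution. The remaining arguments are unchanged, except that membership in EXPTIME follows by linear programming.
\end{proof}

\section{Conclusions}\label{section:conclusion}

One loaded die is enough to make the optimal strategy of Pig carry out an arbitrary computation. For some dice, exact play therefore needs time that is a positive power of the target, as backward induction does, and there is no general procedure for verifying a periodic rule for all targets. Our dice are close to a coin, have very many faces, and satisfy an exact tie between rolling and holding. We do not know how few faces suffice, or whether the table of the ordinary die can be computed entry by entry in time polynomial in $\log N$.

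\begin{thebibliography}{99}

\bibitem{Balaji} N. Balaji, S. Kiefer, P. Novotn\'y, G. A. P\'erez and M. Shirmohammadi, On the complexity of value iteration, \emph{Proc. ICALP 2019}; arXiv:1807.04920.

\bibitem{Branicky} M. S. Branicky, Universal computation and other capabilities of hybrid and continuous dynamical systems, \emph{Theoret. Comput. Sci.} 138 (1995), 67--100.

\bibitem{Condon} A. Condon, The complexity of stochastic games, \emph{Inform. and Comput.} 96 (1992), 203--224.

\bibitem{CTT} M. Cosnard, M. Tchuente and G. Tindo, Sequences generated by neuronal automata with memory, \emph{Complex Systems} 6 (1992), 13--20.

\bibitem{CM} F. Crocce and E. Mordecki, A non-iterative algorithm for generalized Pig games, arXiv:1808.06707 (2018).

\bibitem{Fearnley} J. Fearnley, How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time, arXiv:2612.02217 (2026).

\bibitem{FV} J. Filar and K. Vrieze, \emph{Competitive Markov Decision Processes}, Springer, 1997.

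\bibitem{GLMOW} Q. Guilmant, F. Luca, R. Mayr, J. Ouaknine and J. Worrell, On periodic and aperiodic optimal strategies in solvency games, arXiv:2609.19438 (2026).

\bibitem{HR} J. Haigh and M. Roters, Optimal strategy in a dice game, \emph{J. Appl. Probab.} 37 (2000), 1110--1116.

\bibitem{HS} F. C. Hennie and R. E. Stearns, Two-tape simulation of multitape Turing machines, \emph{J. ACM} 13 (1966), 533--546.

\bibitem{KCG} P. Koiran, M. Cosnard and M. Garzon, Computability with low-dimensional dynamical systems, \emph{Theoret. Comput. Sci.} 132 (1994), 113--128.

\bibitem{Moore} C. Moore, Unpredictability and undecidability in dynamical systems, \emph{Phys. Rev. Lett.} 64 (1990), 2354--2357.

\bibitem{NP} T. W. Neller and C. G. M. Presser, Optimal play of the dice game Pig, \emph{UMAP J.} 25 (2004), 25--47.

\bibitem{PB} J. Piribauer and C. Baier, Positivity-hardness results on Markov decision processes, \emph{TheoretiCS} (2024), article 9; arXiv:2302.13675.

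\bibitem{Roters} M. Roters, Optimal stopping in a dice game, \emph{J. Appl. Probab.} 35 (1998), 229--235.

\bibitem{SS} H. T. Siegelmann and E. D. Sontag, On the computational power of neural nets, \emph{J. Comput. System Sci.} 50 (1995), 132--150.

\end{thebibliography}
\end{document}
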